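# A SHORT ANALYSIS OF MULTI-SUBSPACE STRUCTURED META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-subspace structured meta-learning (MUSML) fits each task in the best of $K$ learned subspaces. This discrete choice is the main obstacle to analyzing it. We give short proofs of its convergence and generalization theorems from one observation: the assumed margin between subspaces keeps the choice fixed under small perturbations. Meta-training is then a single run of stochastic gradient descent, and generalization follows by exchanging one sample. The resulting convergence bound is independent of $K$ and of how often each subspace is used.

## 1 INTRODUCTION

A learner with few samples can compensate by reusing what it learned on earlier tasks. When those tasks are diverse, it helps to keep several kinds of shared knowledge. MUSML (Jiang et al., 2021) keeps $K$ subspaces of dimension $m$. Each task selects one by its training loss, and the selected basis is updated using the validation loss.

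Jiang et al. (2021) state two guarantees: a convergence rate for meta-training, and bounds on the generalization gap and excess risk of a new task. Their convergence proof runs $K$ descent recursions with random selection indicators, divides each by an expected selection count, and adds the results. The last step needs a further argument, because different bases may have small gradients at different times. Their generalization proof treats a fixed subspace, although the selected subspace depends on the data.

In this paper, we deal with the selection first, after which neither difficulty arises. Our contributions are:

(i) We prove convergence with one descent inequality, without indicators, counts, or recombination. The resulting $\mathcal O(1/\sqrt T)$ bound implies the original bound and removes its factor $K^2$.

(ii) We prove both generalization bounds in three short steps, with explicit constants and with the data-dependent selection accounted for.

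(iii) We make explicit two conventions in the original assumptions, and show that the generalization theorem fails without either one.

**Notations:** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The column space of $\mathbf S_k$ is $\mathbb S_k$. For a sample $z=(\mathbf x,y)$, we shorten $\ell(f(\mathbf x;\mathbf w),y)$ to $\ell(\mathbf w;z)$. Expected losses are taken to be finite.

## 2 RELATED WORK

The closest work is Jiang et al. (2021), whose convergence proof follows Fallah et al. (2020). It already uses the margin to keep the sampled task's selection fixed for one step. We apply that idea to all tasks on a neighborhood of the iterate, so that the standard descent argument (Ghadimi & Lan, 2013) handles all bases together. Jiang et al. (2022) continue the study of generalization for learned subspaces. Ding et al. (2024) analyze sum-of-minimum objectives, in which selection and descent use the same loss. In MUSML they use different losses.

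The sample-exchange identity is classical (Bousquet & Elisseeff, 2002). So is adding the optimality inequalities of two neighboring data sets (Shalev-Shwartz & Ben-David, 2014, Chapter 13), which we do with a margin in place of strong convexity. Kutin & Niyogi (2002) and Rubinstein & Simma (2010) show that ties destabilize empirical risk minimization, and Section 4.2 adapts this phenomenon. Soloff et al. (2024) discuss why stable scores need not give a stable selection.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

A task $\tau\sim p(\tau)$ has a training set $\mathcal D^{tr}_\tau$ of $N$ independent samples and a validation set $\mathcal D^{vl}_\tau$. The average loss of $\mathbf w\in\mathbb R^d$ on $\mathcal D$ is $\mathcal L(\mathcal D;\mathbf w)$. We collect the bases $\mathbf S_k\in\mathbb R^{d\times m}$ into one matrix $\mathbf X=[\mathbf S_1,\dots,\mathbf S_K]$.

### 3.2 MULTI-SUBSPACE STRUCTURED META-LEARNING

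Given a basis $\mathbf S$, the base learner starts at $\frac1m\mathbf 1_m$ and takes $T_{\rm inner}$ steps

$$\mathbf v\leftarrow\mathbf v-\alpha\,\mathbf S^\top\nabla\mathcal L(\mathcal D^{tr}_\tau;\mathbf S\mathbf v).\tag{1}$$

Call the result $\mathbf v_\tau(\mathbf S)$. Let $a_\tau(\mathbf S)$ and $b_\tau(\mathbf S)$ be the training and validation losses of $\mathbf S\mathbf v_\tau(\mathbf S)$. The selection and the meta-objective are

$$k_\tau=\arg\min_k a_\tau(\mathbf S_k),\qquad F(\mathbf X)=\mathbb E_\tau\, b_\tau(\mathbf S_{k_\tau}).$$

Let $\mathbf g_\tau(\mathbf X)$ have $\nabla b_\tau(\mathbf S_{k_\tau})$ in block $k_\tau$ and zeros elsewhere. With independent tasks $\tau_t$, MUSML is the iteration

$$\mathbf X_{t+1}=\mathbf X_t-\eta\,\mathbf g_{\tau_t}(\mathbf X_t),\qquad t=0,\dots,T-1.$$

### 3.3 THEORETICAL ANALYSIS

Assumptions and theorems are numbered as in Jiang et al. (2021).

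**Assumption 1.** (i) $\nabla\ell(\cdot;z)$ is $\beta_1$-Lipschitz, and has norm at most $G$ on a ball about the origin containing the fitted and optimal task models. (ii) The derivative of $\mathbf v_\tau$ is $\beta_2$-Lipschitz on $\mathcal B=\{\mathbf S:\|\mathbf S\|<2\beta_3\sqrt m\}$.

At the bases visited by the algorithm: (iii) $\nabla b_\tau(\mathbf S_{k_\tau})$ has variance at most $\sigma^2$. (iv) Basis vectors and selected coefficient vectors have norm at most $\beta_3$. (v) For every task, the training loss in the selected subspace is at least $\epsilon>0$ below that in any other subspace.

Our first convention is to name the Lipschitz constant $G$ of the loss. The original assumption lists only smoothness, but the original proofs also use $\beta_1$ in this role. Setting $G=\beta_1$ recovers that usage.

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $G,\beta_1,\beta_2,\beta_3,m,\alpha,T_{\rm inner}$, such that for all $\eta>0$ and $T\ge2$,*

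$$\min_{1\le t\le T}\mathbb E\|\nabla F(\mathbf X_t)\|^2\le\frac{C}{\eta(T-1)}+\eta\left(\frac{C^3}{2}+\frac{2C^4}{\epsilon}\right).\tag{2}$$

*For $\eta=\min\left(\frac{\epsilon}{2m\beta_1\beta_2\beta_3},\frac1{\sqrt T}\right)$, this is $\mathcal O(1/\sqrt T)$ uniformly in $K$ and $\sigma$. Moreover, whenever $\eta<\min\left(\frac{\epsilon}{2C^2},\frac1{KC}\right)$, the right side of (2) can be replaced by $\frac{2C}{\eta(T-1)}+C\eta\sigma^2$.*

The original bound is $\mathcal O\big(\sum_k\sigma^2\sqrt T/n_k\big)$, where $n_k$ is the expected number of selections of subspace $k$. It becomes $\mathcal O(\sigma^2K^2/\sqrt T)$ when all $n_k=T/K$. In that bound $\sigma>0$ is fixed, since the initial loss is absorbed into $\mathcal O(\sigma^2)$. As $n_k\le T$, every summand is at least $\sigma^2/\sqrt T$, so Theorem 1 implies both forms.

Next, fix the learned bases and a testing task $\tau'$. As in the original generalization theorem, the base learner now minimizes exactly. Let $\mathbf v_k(\mathcal D)=\arg\min_{\mathbf v}\mathcal L(\mathcal D;\mathbf S_k\mathbf v)$, with any ties resolved from the function $\mathcal L(\mathcal D;\cdot)$ alone. The fitted model $\mathbf w(\mathcal D)$ is the best of the models $\mathbf S_k\mathbf v_k(\mathcal D)$ on $\mathcal D$.

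Our second convention is that (iv) and (v) now refer to these exact minimizers, for every training set of $\tau'$.

**Assumption 2.** If $\mathcal D,\mathcal D'$ have size $N$ and differ in one sample, then $\|\mathbf v_k(\mathcal D)-\mathbf v_k(\mathcal D')\|\le K/N$ for all $k$.

Let $B$ bound $|\ell(\mathbf w;z)-\ell(\mathbf w';z)|$ over fitted models. Since $\|\mathbf S_k\|\le\beta_3\sqrt m$, one can always take $B=2G\beta_3^2\sqrt m$.

**Theorem 2.** *Let $\mathcal R=\mathbb E_{\mathcal D,z}\,\ell(\mathbf w(\mathcal D);z)$ and $\hat{\mathcal R}=\mathbb E_{\mathcal D}\,\mathcal L(\mathcal D;\mathbf w(\mathcal D))$. Let $\mathbf w^o$ minimize $\mathbb E_z\ell(\cdot;z)$, with value $\mathcal R^o$. Under Assumptions 1 and 2,*

$$\mathcal R\le\hat{\mathcal R}+\frac{G\beta_3K\sqrt m}{N},\tag{3}$$

$$\mathcal R\le\mathcal R^o+\frac{G\beta_3K\sqrt m}{N}+G\min_{1\le k\le K}\operatorname{dist}(\mathbf w^o,\mathbb S_k).\tag{4}$$

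*If (iv) and (v) are assumed only for the given size $N$, these bounds hold when $N>B/\epsilon$. For smaller $N$ they hold with $B^2/\epsilon$ in place of $G\beta_3K\sqrt m$.*

Inequalities (3) and (4) are the two original bounds with explicit constants. Both theorems are proved in the Appendix.

## 4 EXAMPLES

The following examples justify the two conventions and are not used in the proofs. In both, $d=2$, $m=1$, and $\ell(\mathbf w;z)=\frac12\|\mathbf w-z\|^2$.

### 4.1 THE LIPSCHITZ CONSTANT IS NEEDED

Take $K=1$, $\mathbf S_1=(1,0)^\top$, and $z=(0,r)$ with probability one. The fitted model is $\mathbf 0$, and the smoothness, norm, and stability constants do not depend on $r$. The excess risk is $r^2/2$, while $\operatorname{dist}(\mathbf w^o,\mathbb S_1)=r$. Letting $r\to\infty$ shows that those constants alone cannot give a bound of the form (4).

### 4.2 THE MARGIN MUST CONCERN THE LEARNER BEING TESTED

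Take $\mathbf S_1=(1,0)^\top$, $\mathbf S_2=(0,1)^\top$, and $z=(2+s,-2+s)$ with $s$ uniform on $\{\pm\frac14\}$. Let $\bar s$ be the sample mean of $s$. The exact coefficients are $\pm2+\bar s$, so Assumption 2 holds. After one inner step with $\alpha=\frac12$,

$$a_\tau(\mathbf S_2)-a_\tau(\mathbf S_1)=4\bar s+\tfrac18\left[(3-\bar s)^2-(1+\bar s)^2\right]=1+3\bar s\ge\tfrac14 .$$

Thus the one-step learner has a margin for every $N$. The exact learner, however, selects by the sign of $\bar s$, and

$$\mathcal R-\hat{\mathcal R}=\mathbb E\langle\mathbf w(\mathcal D),(\bar s,\bar s)\rangle=\mathbb E\left[2|\bar s|+\bar s^2\right]=\Theta(N^{-1/2}).$$

A margin for the truncated inner loop therefore does not give the exact learner a $1/N$ rate.

## 5 CONCLUSION

The margin assumption makes the selection in MUSML insensitive to a small change of the bases or of the training set. Convergence then takes one descent inequality, and generalization takes one sample exchange. The proof also shows how strong the assumption is: all training sets of a testing task select the same subspace.

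## A APPENDIX

### A.1 PROOF OF THEOREM 1

*The constant.* Call a map on $\mathcal B$ *regular* if it is bounded and Lipschitz, uniformly in $\tau$. Regularity is preserved by sums and products and, by (i), by applying $\nabla\mathcal L(\mathcal D;\cdot)$. So (1) shows that $\mathbf v_\tau$ is regular. Its derivative is therefore bounded, and hence regular by (ii). By the chain rule, $\nabla a_\tau$ and $\nabla b_\tau$ are regular. Let $C$ bound their norms, their Lipschitz constants, and the oscillation of $b_\tau$ on $\mathcal B$.

*The selection is fixed.* On the convex open set

$$U=\{\mathbf X\in\mathcal B^K:\|\mathbf X-\mathbf X_t\|<\epsilon/(2C)\},$$

each $a_\tau(\mathbf S_k)$ differs from its value at $\mathbf X_t$ by less than $\epsilon/2$. By (v), no task changes its selection on $U$. Differentiating under the expectation gives $\nabla F=\mathbb E_\tau\mathbf g_\tau$ on $U$. This gradient is $C$-Lipschitz and has norm at most $C$.

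*Descent.* If $\eta\ge\epsilon/(2C^2)$, then $\|\nabla F(\mathbf X_t)\|^2\le C^2\le2\eta C^4/\epsilon$, which gives (2). Otherwise $\mathbf X_{t+1}\in U$, and Taylor's inequality gives

$$\mathbb EF(\mathbf X_{t+1})\le\mathbb EF(\mathbf X_t)-\eta\,\mathbb E\|\nabla F(\mathbf X_t)\|^2+\frac{C\eta^2}{2}\,\mathbb E\|\mathbf g_{\tau_t}(\mathbf X_t)\|^2.\tag{5}$$

Sum over $1\le t<T$ and divide by $\eta(T-1)$. Since $\|\mathbf g_\tau\|\le C$ and $F(\mathbf X_1)-F(\mathbf X_T)\le C$, this proves (2).

For the version with $\sigma^2$, note that $\mathbb E_\tau\nabla b_\tau(\mathbf S_{k_\tau})$ is the sum of the $K$ blocks of $\nabla F$. So (iii) gives $\mathbb E_\tau\|\mathbf g_\tau\|^2\le\sigma^2+K\|\nabla F\|^2$. Insert this in (5), use $CK\eta\le1$, and sum as before. □

**Remark.** The $\mathcal O(1/\sqrt T)$ rate does not need $G$ if $\ell\ge0$ and (iv) and (v) hold on a fixed convex open set $\Omega\subseteq\mathcal B^K$ containing the iterates. In that case $k_\tau$ is locally constant by continuity, hence constant on $\Omega$. The selected coefficients are bounded and have a Lipschitz derivative, so Taylor's formula bounds that derivative at one point, and thus on $\Omega$. A nonnegative smooth loss satisfies $\|\nabla\mathcal L\|^2\le2\beta_1\mathcal L$. By the chain rule, the norm and Lipschitz constant of $\mathbf g_\tau$ on $\Omega$ are then $\mathcal O(1+\sqrt{b^0_\tau})$, where $b^0_\tau$ is the validation loss at $\mathbf X_0$. This quantity is square-integrable, so (5) and its summation apply with $U=\Omega$, and with $C$ now depending on $\Omega$ and $F(\mathbf X_0)$.

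### A.2 PROOF OF THEOREM 2

Let $\mathcal D'$ be $\mathcal D$ with one sample $z$ replaced by $z'$. Write $\mathbf w=\mathbf w(\mathcal D)$ and $\mathbf w'=\mathbf w(\mathcal D')$.

*The selection is fixed.* If $\mathcal D$ and $\mathcal D'$ select different subspaces, add their margin inequalities. The common samples cancel, leaving

$$2\epsilon\le\big[\mathcal L(\mathcal D;\mathbf w')-\mathcal L(\mathcal D;\mathbf w)\big]+\big[\mathcal L(\mathcal D';\mathbf w)-\mathcal L(\mathcal D';\mathbf w')\big]\le\frac{2B}{N}.$$

This is impossible for $N>B/\epsilon$. Replacing samples one at a time, we see that all training sets of such a size select the same index $k$. The same holds for every $N$, because repeating all samples equally often increases the size without changing $\mathcal L$.

*The gap.* Let $z$ be the first sample of a random $\mathcal D$, and let $z'$ be an independent sample. By symmetry, $\hat{\mathcal R}=\mathbb E\,\ell(\mathbf w;z)$. Since $z$ is independent of $\mathcal D'$, we also have $\mathcal R=\mathbb E\,\ell(\mathbf w';z)$. Assumption 2 now gives (3):

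$$\mathcal R-\hat{\mathcal R}=\mathbb E\big[\ell(\mathbf w';z)-\ell(\mathbf w;z)\big]\le G\,\|\mathbf S_k\|\,\frac KN\le\frac{G\beta_3K\sqrt m}{N}.$$

Other sample sizes were used only when $N\le B/\epsilon$. In that case the equality alone gives $\mathcal R-\hat{\mathcal R}\le B\le B^2/(\epsilon N)$.

*The excess risk.* Let $\mathbf u$ be the projection of $\mathbf w^o$ onto the nearest subspace. It lies in the ball of (i), and it competes with $\mathbf w(\mathcal D)$ in the minimization. Hence

$$\hat{\mathcal R}\le\mathbb E\,\mathcal L(\mathcal D;\mathbf u)=\mathbb E_z\,\ell(\mathbf u;z)\le\mathcal R^o+G\|\mathbf u-\mathbf w^o\|.$$

Adding the bound on $\mathcal R-\hat{\mathcal R}$ proves (4) and its single-size version. □
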